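\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\EE}{\mathbb E}
\newcommand{\MF}[1]{M^2_{\mathscr F}(0,T;#1)}
\newcommand{\SF}{S^2_{\mathscr F}(0,T;H)}
\newcommand{\MN}{M^{\nu,2}_{\mathscr F}([0,T]\times E;H)}

\begin{document}

\title{Coercive Stochastic Evolution Equations of Jump Type with Random Lipschitz Coefficients: Existence and Uniqueness by a Single Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the existence and uniqueness theorem of Tang and Meng for stochastic evolution equations with jumps and random coefficients. The setting is a Gelfand triple of separable Hilbert spaces, with a bounded coercive linear part and Lipschitz nonlinear terms that are square integrable at the origin. The proof has three steps. The first makes the Riesz map diagonal by a change of norm. The second solves the equation generated by the Riesz map explicitly, one coordinate at a time. The third obtains the general solution as the fixed point of one contraction. No It\^o formula, Galerkin approximation, weak compactness or continuation in a parameter is used.
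\end{abstract}

\section{Introduction}

This paper is concerned with the equation
\begin{equation}\label{eq:see}
\left\{
\begin{aligned}
dX(t)={}&[A(t)X(t)+b(t,X(t))]\,dt+[B(t)X(t)+g(t,X(t))]\,dW(t)\\
&+\int_E\sigma(t,e,X(t))\,\tilde\mu(de,dt),\qquad t\in[0,T],\\
X(0)={}&x\in H,
\end{aligned}
\right.
\end{equation}
posed in a Gelfand triple $V\subset H\subset V^*$ of separable Hilbert spaces. The noise consists of a Brownian motion $W$ and a compensated Poisson random measure $\tilde\mu$. The random operators $A(t)\in\mathscr L(V,V^*)$ and $B(t)\in\mathscr L(V,H)$ are uniformly bounded and jointly coercive. The random maps $b,g,\sigma$ are Lipschitz for the norm of $H$ and square integrable at the origin. The main theorem of Tang and Meng \cite[Theorem 3.1]{TM} says that \eqref{eq:see} then has exactly one square integrable $V$-valued solution, and that this solution is c\`adl\`ag in $H$ with a square integrable supremum.

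Results of this kind go back to Pardoux \cite{P} and Krylov and Rozovskii \cite{KR}. For equations with jumps, see \cite{G,RZ,BLZ,BGV}. The usual proof constructs a solution as a weak limit of Galerkin approximations. It then obtains uniqueness and path regularity from the It\^o formula for $\|X\|_H^2$ in a Gelfand triple, which for jump processes is due to Gy\"ongy and Krylov \cite{GK}. Tang and Meng quote this formula, refer to the Galerkin method for the linear equation, and reach \eqref{eq:see} by an a priori estimate and continuation in a parameter. Both parts of the usual proof have been simplified. Krylov \cite{K} gave a shorter proof of the It\^o formula for Hilbert spaces and continuous martingales by resolvent regularization, and a version with jumps is in \cite{BGV}. For Wiener noise, Marinelli, Scarpa and Stefanelli \cite{MSS} replaced Galerkin approximations by Yosida approximations, while retaining the weak limits and the It\^o formula.

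Our purpose is to prove the theorem of Tang and Meng in full without either part. Let $J:V\to V^*$ be the Riesz map and let $\kappa$ be a large constant. We add $\kappa JX\,dt$ to both sides of \eqref{eq:see} and freeze the whole right-hand side, including $A$ and $B$, at a given process $Y$:
\begin{equation}\label{eq:iter}
dX+\kappa JX\,dt=[\kappa JY+AY+b(Y)]\,dt+[BY+g(Y)]\,dW+\int_E\sigma(e,Y)\,\tilde\mu(de,dt).
\end{equation}
For a suitable equivalent norm on $V$, this is a list of uncoupled scalar linear equations, which we solve by variation of constants. The map $Y\mapsto X$ is a contraction, because the coercivity form appears on expanding a square:
\[
\frac1\kappa\|\kappa Jv+Av\|_{V^*}^2+\|Bv\|_H^2
=\kappa\|v\|_V^2+\Big(2\la Av,v\ra+\|Bv\|_H^2\Big)+\frac1\kappa\|Av\|_{V^*}^2 .
\]
Existence, uniqueness and path regularity follow together. The tools are the spectral theorem for a bounded operator, the isometry for stochastic integrals, Doob's inequality and Banach's fixed point theorem.

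The ingredients have earlier sources. Damping by the Riesz map is Zarantonello's method \cite{Z}, which Gajewski and Gr\"oger \cite{GG} extended to equations with an additional maximal monotone operator, such as a time derivative. The closest argument we know is that of Egger and Schafelner \cite[Theorem 3 and Remarks 1, 3]{ES}. They use the deterministic, time-periodic form of \eqref{eq:iter}, and take the solvability of each step from general theory. Freezing only the noise coefficient is also classical (see \cite{P} and \cite[Chapter 6]{DZ}), but it requires a solution theory for $A$ beforehand. We also borrow the exponential weight of Bielecki \cite{B}, the rounding of the spectrum from the proof of the Weyl--von Neumann theorem, and the familiar expansion of a stochastic heat equation in eigenfunctions. What we add is that one contraction absorbs $A$, $B$ and the nonlinear terms at once, and that its freedom in the choice of norm reduces the remaining analysis to scalar computations. The method needs $V$ to be a Hilbert space and the coefficients to be globally Lipschitz, so it does not replace the general monotone theory of \cite{KR,G,BLZ}. The optimal control results in the later sections of \cite{TM} are not treated here.

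Section 2 fixes the notation and diagonalizes the Gelfand triple. Section 3 proves the theorem and the accompanying continuous dependence estimate. Section 4 applies them to a Cauchy problem.

\section{Notations and a Diagonal Form of the Gelfand Triple}

Fix $T<\infty$ and a filtered probability space $(\Omega,\mathscr F,\{\mathscr F_t\}_{0\le t\le T},P)$ satisfying the usual conditions, with predictable $\sigma$-field $\mathscr P$. Relative to this filtration, let $W$ be a one-dimensional Brownian motion and let $\mu$ be an independent Poisson random measure with $\sigma$-finite characteristic measure $\nu$ on a Borel set $E\subset\mathbb R$. Put $\tilde\mu(de,dt)=\mu(de,dt)-\nu(de)dt$. We use the following spaces, where $\mathcal X$ is a separable Hilbert space.
\begin{itemize}
\item $\MF{\mathcal X}$ consists of the measurable adapted processes with $\EE\int_0^T\|f\|_{\mathcal X}^2dt<\infty$.
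\item $\SF$ consists of the adapted c\`adl\`ag $H$-valued processes with $\EE\sup_t\|f(t)\|_H^2<\infty$.
\item $M^{\nu,2}(E;H)=L^2(E,\nu;H)$, and $\MN$ consists of the $\mathscr P\otimes\mathscr B(E)$-measurable maps with $\EE\int_0^T\!\int_E\|r\|_H^2\,\nu(de)dt<\infty$.
\end{itemize}
Elements of $\MF{\mathcal X}$ that agree $dt\times dP$-a.e.\ are identified and called versions of each other. As usual, a predictable version is used inside integrals. For a c\`adl\`ag process $X$, this amounts to writing $X(t-)$ in the jump term.

For $q\in\MF H$ and $r\in\MN$, the process
\[
M(t)=\int_0^tq(s)\,dW(s)+\int_0^t\!\!\int_Er(s,e)\,\tilde\mu(de,ds)
\]
is an $H$-valued c\`adl\`ag martingale. We call it the martingale with integrands $(q,r)$. It satisfies the isometry
\begin{equation}\label{eq:iso}
\EE\|M(t)\|_H^2=\EE\int_0^t\Big(\|q(s)\|_H^2+\|r(s,\cdot)\|^2_{M^{\nu,2}(E;H)}\Big)ds .
\end{equation}
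We also use Doob's inequality $\EE\sup_tm(t)^2\le4\,\EE\, m(T)^2$ for real c\`adl\`ag martingales $m$.

The spaces $V$ and $H$ are real separable Hilbert spaces, and the embedding $V\subset H$ is continuous and dense. It need not be compact. The pairing $\la\cdot,\cdot\ra$ of $V^*$ with $V$ extends $(\cdot,\cdot)_H$.

\begin{lem}\label{lem:diag}
There are an equivalent Hilbert norm on $V$ and an orthonormal basis $\{e_k\}$ of $H$ which is also an orthogonal basis of $V$ for that norm.
\end{lem}

\begin{proof}
Define $S:V\to V$ by $(Su,v)_V=(u,v)_H$. This operator is bounded, self-adjoint, positive and injective. Let $P_n$, $n\in\mathbb Z$, be its spectral projection for the interval $(2^{-n-1},2^{-n}]$. Then $V$ is the orthogonal sum of the spaces $V_n=P_nV$. These spaces are invariant under $S$, so they are mutually orthogonal in $H$ as well. Moreover,
\[
\tfrac12\|v\|_V^2\le2^n\|v\|_H^2\le\|v\|_V^2,\qquad v\in V_n .
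\]
Hence $\big(\sum_n2^n\|P_nv\|_H^2\big)^{1/2}$ is an equivalent Hilbert norm on $V$. Choose an $H$-orthonormal basis of each $V_n$. The union of these bases is orthonormal in $H$ and orthogonal for the new norm. Its span is dense in $V$, and therefore in $H$.
\end{proof}

The hypotheses and conclusions of Theorems \ref{thm:main} and \ref{thm:dep} below are unaffected by this change of norm, apart from the values of the constants. \emph{From now on $\|\cdot\|_V$ is the new norm}, $\|\cdot\|_{V^*}$ is its dual norm, and $J:V\to V^*$ is given by $\la Ju,v\ra=(u,v)_V$. Write $a_k=\|e_k\|_V^2$, and $f_k=\la f,e_k\ra$ for $f\in V^*$. Parseval's identity gives
\begin{equation}\label{eq:coord}
\|v\|_V^2=\sum_ka_kv_k^2,\qquad\|h\|_H^2=\sum_kh_k^2,\qquad\|f\|_{V^*}^2=\sum_k\frac{f_k^2}{a_k},\qquad(Jv)_k=a_kv_k .
\end{equation}
An element $h\in H$ lies in $V$ exactly when $\sum_ka_kh_k^2<\infty$.

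\section{Stochastic Evolution Equation with Jumps}

The coefficients of \eqref{eq:see} are subject to two assumptions. In them, $C,\alpha>0$ and $\lambda\in\mathbb R$ are constants, and the inequalities hold for $(t,\omega)$ outside a null set.

\begin{ass}\label{ass:lin}
The maps $A:[0,T]\times\Omega\to\mathscr L(V,V^*)$ and $B:[0,T]\times\Omega\to\mathscr L(V,H)$ are such that $\la Au,v\ra$ and $(Bu,v)_H$ are predictable for all $u,v\in V$. Their operator norms are at most $C$, and
\begin{equation}\label{eq:coer}
2\la A(t)v,v\ra+\|B(t)v\|_H^2\le\lambda\|v\|_H^2-\alpha\|v\|_V^2,\qquad v\in V.
\end{equation}
\end{ass}

\begin{ass}\label{ass:lip}
The maps $b,g:[0,T]\times\Omega\times H\to H$ are $\mathscr P\otimes\mathscr B(H)$-measurable, and $\sigma:[0,T]\times\Omega\times E\times H\to H$ is $\mathscr P\otimes\mathscr B(E)\otimes\mathscr B(H)$-measurable. At the origin, $b(\cdot,0),g(\cdot,0)\in\MF H$ and $\sigma(\cdot,\cdot,0)\in\MN$. For all $u,v\in V$,
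\[
\|b(t,u)-b(t,v)\|_H+\|g(t,u)-g(t,v)\|_H+\|\sigma(t,\cdot,u)-\sigma(t,\cdot,v)\|_{M^{\nu,2}(E;H)}\le C\|u-v\|_H .
\]
\end{ass}

\begin{rem}
These assumptions cover the setting of \cite{TM}. Coercivity is printed there as $-\la Av,v\ra+\lambda\|v\|_H\ge\alpha\|v\|_V+\|Bv\|_H$ and is used with the three norms squared. The squared form, multiplied by $2$, implies \eqref{eq:coer} with constants $2\lambda$ and $2\alpha$. The printed form implies the squared one with other constants: restrict it to $\|v\|_V=1/C$, then use Young's inequality and homogeneity. Square integrability at the origin is tacit in \cite[Section 3]{TM}, where both the a priori estimate and the fixed point map need it. It cannot simply be omitted, as the example $V=H=\mathbb R$, $A=B=g=\sigma=0$, $b=1/t$ shows.
\end{rem}

\begin{defn}
A solution of \eqref{eq:see} is a process $X\in\MF V$ such that, for a.e.\ $(t,\omega)$, the following identity holds in $V^*$:
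\begin{equation}\label{eq:sol}
\begin{aligned}
X(t)=x&+\int_0^t[A(s)X(s)+b(s,X(s))]\,ds+\int_0^t[B(s)X(s)+g(s,X(s))]\,dW(s)\\
&+\int_0^t\!\!\int_E\sigma(s,e,X(s))\,\tilde\mu(de,ds).
\end{aligned}
\end{equation}
\end{defn}

Since $V$ is separable, it is equivalent to test \eqref{eq:sol} against each $\phi\in V$. The definition asks for no path regularity. The main result is the following.

\begin{thm}\label{thm:main}
Under Assumptions \ref{ass:lin} and \ref{ass:lip}, equation \eqref{eq:see} has exactly one solution $X\in\MF V$ for each $x\in H$. This solution has a version in $\SF$ for which, almost surely, \eqref{eq:sol} holds for all $t$.
\end{thm}

The proof also yields the estimates of \cite[Theorem 3.2]{TM}, although it does not depend on them.

\begin{thm}\label{thm:dep}
Let $X$ and $\bar X$ be the solutions for the data $(x,A,B,b,g,\sigma)$ and $(\bar x,A,B,\bar b,\bar g,\bar\sigma)$, both satisfying Assumptions \ref{ass:lin} and \ref{ass:lip}. Then
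\[
\EE\sup_{0\le t\le T}\|X(t)-\bar X(t)\|_H^2+\EE\int_0^T\|X-\bar X\|_V^2\,dt\le K\Lambda,
\]
where $K$ depends only on $T,C,\alpha,\lambda$ and the norm of the embedding $V\subset H$, and
\begin{align*}
\Lambda=\|x-\bar x\|_H^2+\EE\int_0^T\Big(&\|(b-\bar b)(t,\bar X(t))\|_H^2+\|(g-\bar g)(t,\bar X(t))\|_H^2\\
&+\|(\sigma-\bar\sigma)(t,\cdot,\bar X(t))\|_{M^{\nu,2}(E;H)}^2\Big)dt .
\end{align*}
Taking $\bar x,\bar b,\bar g,\bar\sigma$ equal to zero, so that $\bar X=0$, gives an a priori bound for $X$.
\end{thm}

We first treat the simple case in which the operator is $-\kappa J$ and the noise is additive.

\begin{lem}\label{lem:model}
Let $\kappa>0$, $x\in H$ and $f\in\MF{V^*}$, and let $M$ be a square integrable c\`adl\`ag $H$-valued martingale with $M(0)=0$. There is exactly one $X\in\MF V$ such that
\begin{equation}\label{eq:model}
X(t)=x+\int_0^t[f(s)-\kappa JX(s)]\,ds+M(t)
\end{equation}
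for a.e.\ $(t,\omega)$. It has a version in $\SF$ which almost surely satisfies \eqref{eq:model} for all $t$. For this version and every $t\in[0,T]$,
\begin{align}
\EE\sup_{0\le s\le T}\|X(s)\|_H^2&\le3\|x\|_H^2+\frac3{2\kappa}\,\EE\int_0^T\|f\|_{V^*}^2ds+48\,\EE\|M(T)\|_H^2,\label{eq:sup}\\
\EE\|X(t)\|_H^2+\kappa\,\EE\int_0^t\|X\|_V^2ds&\le\|x\|_H^2+\frac1\kappa\,\EE\int_0^t\|f\|_{V^*}^2ds+\EE\|M(t)\|_H^2.\label{eq:energy}
\end{align}
\end{lem}

\begin{proof}
Fix $k$ and put $c=\kappa a_k$. By \eqref{eq:coord}, the $k$-th coordinate of \eqref{eq:model} says that $X_k=Z+M_k$, where $Z$ is absolutely continuous and
\[
Z'=f_k-cX_k=-cZ+f_k-cM_k,\qquad Z(0)=x_k .
\]
For almost every $\omega$, this linear ordinary differential equation has exactly one solution. This proves uniqueness and leads us to define the adapted c\`adl\`ag process
\[
X_k(t)=e^{-ct}x_k+\int_0^te^{-c(t-s)}f_k(s)\,ds+M_k(t)-\int_0^tce^{-c(t-s)}M_k(s)\,ds .
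\]
In absolute value, the second term is at most $\big(\frac1{2c}\int_0^Tf_k^2ds\big)^{1/2}$, and the last two together are at most $2\sup_s|M_k(s)|$. By Doob's inequality,
\begin{equation}\label{eq:supk}
\EE\sup_tX_k(t)^2\le3x_k^2+\frac3{2\kappa}\,\EE\int_0^T\frac{f_k^2}{a_k}\,ds+48\,\EE M_k(T)^2 .
\end{equation}
In particular, the adapted process $Z'$ is square integrable. The martingale property therefore gives $\EE[Z(t)M_k(t)]=\EE\int_0^tZ'(s)M_k(s)\,ds$. Also $Z(t)^2=x_k^2+2\int_0^tZZ'ds$. Expanding $(Z+M_k)^2$, we find
\[
\EE X_k(t)^2=x_k^2+\EE\int_0^t2X_k(f_k-cX_k)\,ds+\EE M_k(t)^2 .
\]
Since $2X_kf_k\le cX_k^2+f_k^2/c$, it follows that
\begin{equation}\label{eq:energyk}
\EE X_k(t)^2+\kappa\,\EE\int_0^ta_kX_k^2\,ds\le x_k^2+\frac1\kappa\,\EE\int_0^t\frac{f_k^2}{a_k}\,ds+\EE M_k(t)^2 .
\end{equation}

Now sum over $k$, using \eqref{eq:coord}. By \eqref{eq:supk}, $\sum_k\sup_tX_k(t)^2<\infty$ almost surely. The series $X=\sum_kX_ke_k$ thus converges in $H$ uniformly in $t$, almost surely. So $X$ is adapted and c\`adl\`ag, and \eqref{eq:sup} holds. By \eqref{eq:energyk}, $X$ belongs to $\MF V$ and \eqref{eq:energy} holds. Finally, the two sides of \eqref{eq:model} are elements of $V^*$ with the same coordinates, so they are equal.
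\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
For $v\in V$, collect the coefficients as
\[
F(t,v)=A(t)v+b(t,v)\in V^*,\qquad G(t,v)=\big(B(t)v+g(t,v),\ \sigma(t,\cdot,v)\big),
\]
and let $\|\cdot\|$ be the Hilbert norm of $H\times M^{\nu,2}(E;H)$. Given $u,v\in V$, write $w=u-v$, $\Delta F=F(t,u)-F(t,v)$ and $\Delta G=G(t,u)-G(t,v)$. The assumptions and Young's inequality give constants $L,\lambda_1>0$ such that
\begin{equation}\label{eq:L}
\|\Delta F\|_{V^*}+\|\Delta G\|\le L\|w\|_V
\end{equation}
and
\begin{align*}
2\la\Delta F,w\ra+\|\Delta G\|^2&\le2\la Aw,w\ra+\|Bw\|_H^2+2C^2\|w\|_V\|w\|_H+(2C+C^2)\|w\|_H^2\\
&\le\lambda_1\|w\|_H^2-\frac\alpha2\|w\|_V^2 .
\end{align*}
Set
\[
\kappa=\alpha+\frac{4L^2}\alpha,\qquad\theta=1-\frac\alpha{4\kappa}\in(0,1),\qquad\beta=\frac{\lambda_1}\theta .
\]
Expanding the square and using $L^2/\kappa\le\alpha/4$, we obtain
\begin{equation}\label{eq:key}
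\begin{aligned}
\frac1\kappa\|\kappa Jw+\Delta F\|_{V^*}^2+\|\Delta G\|^2
&=\kappa\|w\|_V^2+2\la\Delta F,w\ra+\|\Delta G\|^2+\frac1\kappa\|\Delta F\|_{V^*}^2\\
&\le\theta\big(\beta\|w\|_H^2+\kappa\|w\|_V^2\big).
\end{aligned}
\end{equation}

For $Y\in\MF V$, let $\Gamma Y$ be the solution of \eqref{eq:model} with $f=\kappa JY+F(\cdot,Y)$ and with $M$ the martingale with integrands $G(\cdot,Y)$. This is equation \eqref{eq:iter}. The integrands are predictable, because weak and strong measurability agree in separable spaces. They are square integrable by \eqref{eq:L} and the condition at the origin. By the uniqueness in Lemma \ref{lem:model}, a process $X\in\MF V$ solves \eqref{eq:see} if and only if $\Gamma X=X$.

Let $\hat Y=Y^1-Y^2$ and $\hat X=\Gamma Y^1-\Gamma Y^2$. Then $\hat X$ solves \eqref{eq:model} for the differences of the data, with initial value $0$. Thus \eqref{eq:energy}, \eqref{eq:iso} and \eqref{eq:key} give
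\[
\EE\|\hat X(t)\|_H^2+\kappa\,\EE\int_0^t\|\hat X\|_V^2ds\le\theta\,\EE\int_0^t\big(\beta\|\hat Y\|_H^2+\kappa\|\hat Y\|_V^2\big)ds,\qquad t\in[0,T].
\]
Integrate this against the measure $\beta e^{-\beta t}dt+e^{-\beta T}\delta_T(dt)$ on $[0,T]$, which gives mass $e^{-\beta s}$ to $[s,T]$. Using Fubini's theorem and dropping $e^{-\beta T}\EE\|\hat X(T)\|_H^2$ on the left, we get
\begin{equation}\label{eq:contr}
N(\hat X)^2\le\theta N(\hat Y)^2,\qquad\text{where}\quad N(Y)^2=\EE\int_0^Te^{-\beta s}\big(\beta\|Y\|_H^2+\kappa\|Y\|_V^2\big)ds .
\end{equation}
Since $N$ is an equivalent norm on the Hilbert space $\MF V$, the map $\Gamma$ has exactly one fixed point $X$. As $X=\Gamma X$, Lemma \ref{lem:model} provides the required version in $\SF$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:dep}}]
Let $\Gamma$ be the map above for the data without bars, so that
\[
X-\bar X=(\Gamma X-\Gamma\bar X)+(\Gamma\bar X-\bar X).
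\]
The second summand solves \eqref{eq:model} with initial value $x-\bar x$, with $f=(b-\bar b)(\cdot,\bar X)$, and with martingale integrands $g-\bar g$ and $\sigma-\bar\sigma$ evaluated at $\bar X$. By \eqref{eq:energy} and \eqref{eq:iso}, $N(\Gamma\bar X-\bar X)^2\le K\Lambda$. By \eqref{eq:contr},
\[
(1-\sqrt\theta)\,N(X-\bar X)\le N(\Gamma\bar X-\bar X),
\]
which gives the bound in $\MF V$. Applying \eqref{eq:sup} to both summands, with \eqref{eq:L} for the first, bounds $\EE\sup_t\|X-\bar X\|_H^2$ by $K\,\EE\int_0^T\|X-\bar X\|_V^2dt+K\Lambda$. This completes the estimate.
\end{proof}

\section{Application}

We close with the state equation of a controlled Cauchy problem of the kind considered in \cite[Section 8]{TM}. Here the embedding $V\subset H$ is not compact. Let $\nu(E)<\infty$, sum over repeated indices, and consider on $[0,T]\times\mathbb R^d$
\begin{equation}\label{eq:spde}
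\left\{
\begin{aligned}
dy={}&\big\{\partial_i(a^{ij}\partial_jy)+b^i\partial_iy+cy+u\big\}dt+\big\{\eta^i\partial_iy+\rho y+u\big\}dW(t)\\
&+\int_E\{\gamma y+u\}\,\tilde\mu(de,dt),\\
y(0)={}&\xi\in L^2(\mathbb R^d).
\end{aligned}
\right.
\end{equation}

\begin{ass}
The functions $a^{ij}=a^{ji}$, $b^i$, $c$, $\eta^i$, $\rho$ are bounded and $\mathscr P\otimes\mathscr B(\mathbb R^d)$-measurable. The function $\gamma$ is bounded and $\mathscr P\otimes\mathscr B(E)\otimes\mathscr B(\mathbb R^d)$-measurable. For some $\delta>0$, the super-parabolic condition $2a-\eta\eta^*\ge\delta I$ holds.
\end{ass}

The noise term $\partial_i(\eta^iy)$ used in \cite{TM} has the above form when $\eta$ is uniformly Lipschitz in space.

Take $V=H^1(\mathbb R^d)$ and $H=L^2(\mathbb R^d)$ with their usual norms, and set
\[
Av=\partial_i(a^{ij}\partial_jv)+b^i\partial_iv+cv,\qquad Bv=\eta^i\partial_iv+\rho v .
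\]
These operators are weakly predictable and uniformly bounded. For suitable constants $K$ and $\lambda$,
\[
2\la Av,v\ra+\|Bv\|_H^2\le-\delta\|\nabla v\|_H^2+K\|v\|_V\|v\|_H\le\lambda\|v\|_H^2-\frac\delta2\|v\|_V^2 ,
\]
so Assumption \ref{ass:lin} holds. For every control $u\in\MF H$, the remaining coefficients $u$, $u$ and $\gamma v+u$ satisfy Assumption \ref{ass:lip}. By Theorem \ref{thm:main}, problem \eqref{eq:spde} has a unique solution $y^u\in\MF V\cap\SF$. By Theorem \ref{thm:dep}, any two controls $u,\bar u$ satisfy
\[
\EE\sup_{0\le t\le T}\|y^u(t)-y^{\bar u}(t)\|_H^2+\EE\int_0^T\|y^u-y^{\bar u}\|_V^2\,dt\le K\,\EE\int_0^T\|u-\bar u\|_H^2\,dt .
\]

\begin{thebibliography}{99}

\bibitem{BGV} S. Bechtel, F. Germ and M. Veraar, An extended variational setting for critical SPDEs with L\'evy noise, arXiv:2412.17420.

\bibitem{B} A. Bielecki, Une remarque sur la m\'ethode de Banach--Cacciopoli--Tikhonov dans la th\'eorie des \'equations diff\'erentielles ordinaires, \emph{Bull. Acad. Polon. Sci. Cl. III} 4 (1956), 261--264.

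\bibitem{BLZ} Z. Brze\'zniak, W. Liu and J. Zhu, Strong solutions for SPDE with locally monotone coefficients driven by L\'evy noise, \emph{Nonlinear Anal. Real World Appl.} 17 (2014), 283--310.

\bibitem{DZ} G. Da Prato and J. Zabczyk, \emph{Stochastic Equations in Infinite Dimensions}, Cambridge University Press, 1992.

\bibitem{ES} H. Egger and A. Schafelner, A parallel-in-time solver for nonlinear degenerate time-periodic parabolic problems, arXiv:2502.21013.

\bibitem{GG} H. Gajewski and K. Gr\"oger, Ein Iterationsverfahren f\"ur Gleichungen mit einem maximal monotonen und einem stark monotonen Lipschitz-stetigen Operator, \emph{Math. Nachr.} 69 (1975), 307--317.

\bibitem{G} I. Gy\"ongy, On stochastic equations with respect to semimartingales III, \emph{Stochastics} 7 (1982), 231--254.

\bibitem{GK} I. Gy\"ongy and N. V. Krylov, On stochastic equations with respect to semimartingales II. It\^o formula in Banach spaces, \emph{Stochastics} 6 (1982), 153--173.

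\bibitem{K} N. V. Krylov, A relatively short proof of It\^o's formula for SPDEs and its applications, \emph{Stoch. Partial Differ. Equ. Anal. Comput.} 1 (2013), 152--174.

\bibitem{KR} N. V. Krylov and B. L. Rozovskii, Stochastic evolution equations, \emph{J. Soviet Math.} 16 (1981), 1233--1277.

\bibitem{MSS} C. Marinelli, L. Scarpa and U. Stefanelli, An alternative proof of well-posedness of stochastic evolution equations in the variational setting, arXiv:2009.09700.

\bibitem{P} E. Pardoux, \emph{\'Equations aux d\'eriv\'ees partielles stochastiques non lin\'eaires monotones}, Thesis, Universit\'e Paris XI, 1975.

\bibitem{RZ} M. R\"ockner and T. Zhang, Stochastic evolution equations of jump type: existence, uniqueness and large deviation principles, \emph{Potential Anal.} 26 (2007), 255--279.

\bibitem{TM} M. Tang and Q. Meng, Stochastic evolution equations of jump type with random coefficients: existence, uniqueness and optimal control, arXiv:1610.04910.

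\bibitem{Z} E. H. Zarantonello, \emph{Solving functional equations by contractive averaging}, Technical Summary Report 160, Mathematics Research Center, University of Wisconsin, 1960.

\end{thebibliography}

\end{document}
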